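# Two-Sided Approximations for Uniform Operational Consistent Query Answering under Unary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under primary keys, the fraction of operational repairs, or of repairing sequences, that entail a self-join-free conjunctive query of bounded generalized hypertreewidth has an FPRAS in combined complexity. That guarantee says little about an answer that is almost certain. We ask when the error can also be made small relative to the fraction that does *not* entail the query, and we settle this for uniform sequences and unary keys. For the *key-linear* queries of the above class, such a two-sided scheme exists in combined complexity. For every other self-join-free query none exists, even in data complexity, unless independent sets of bipartite graphs can be counted approximately. The result separates the two uniform semantics. Self-join-free paths of key joins of any length have a two-sided scheme under uniform sequences, whereas under uniform repairs the path of length two has none unless RP = NP. The algorithm rests on two facts: uniform sequences are within a constant factor of a product distribution, and a Markov chain that remembers only part of a repair mixes rapidly.

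## 1 Introduction

In operational consistent query answering (CQA) [3], conflicting facts are deleted, singly or in pairs, until the database is consistent. An answer is scored by the fraction of the resulting repairs that entail it, or by the fraction of the deletion sequences that lead to such a repair [4]. Calautti, Livshits, Pieris and Schneider [5] proved that, under primary keys, both scores have a fully polynomial-time randomized approximation scheme (FPRAS) in combined complexity for self-join-free conjunctive queries of bounded generalized hypertreewidth. They also showed that neither restriction on the query can be dropped unless RP = NP. This paper asks how far their *error guarantee* can be strengthened.

**Example 1.1.** Consider the query $\mathrm{Order}(\underline{x},y),\mathrm{Address}(\underline{y},z)$, with keys underlined. Suppose that each of $n$ customers has one order and two conflicting addresses. A conflict is resolved by deleting one address, the other, or both, so the query fails with frequency $3^{-n}$. An FPRAS with error 1% may output 1 both for $n=5$ and for $n=500$, although the two risks are very different. ∎

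We therefore want an estimate of the score $r$ with error at most $\epsilon\cdot\min(r,1-r)$. The obstacle is that $1-r$ can be exponentially small.

### 1.1 Our Contributions

We give a dichotomy for uniform sequences, unary keys, and self-join-free queries of bounded generalized hypertreewidth. Roughly, a query is *key-linear* if, of any two key variables in one connected component, one determines the other. Key-linear queries have a two-sided scheme in combined complexity (Theorem 3.4). A two-sided scheme for any other fixed query would give an FPRAS for $\sharp\mathsf{BIS}$, the problem of counting independent sets in bipartite graphs (Theorem 3.3).

The two semantics have the same complexity in all the results of [5], but here they differ. The query of Example 1.1 is key-linear. Yet under uniform repairs its failure frequency cannot be approximated even within a certain exponential factor, unless RP = NP (Theorem 3.2). To our knowledge, this is the first separation of the two semantics under primary keys.

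**Earlier work.** The scheme of [5] builds on one for probabilistic databases [17], and both control only the error relative to $r$. The dichotomies of [8, 15] concern exact computation. Our tractable side contains queries for which exact computation is $\sharp$P-hard (Remark A.2). Ré and Suciu [16] used $\sharp\mathsf{BIS}$ as a barrier to approximation in probabilistic databases, and our reductions adapt the graph encodings customary in [5, 8, 15, 16]. Unary keys are also the setting of the results on certain answers in [11, 14].

The main technical work is the algorithm. We bound a spectral gap by the Bochner method of Boudou, Caputo, Dai Pra and Posta [2]. The closest general tool is the mixing criterion for downward-closed set families of Chen, Chen, Chen, Yin and Zhang [7, Theorem 1.9], which suggested our approach. Applied directly to repairs, that criterion fails once many facts join with a single fact. We instead project each repair to its *core*, and control the cost of the projection with a martingale argument. No bound on degrees, block sizes or query length is needed.

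## 2 Preliminaries

**Databases and Keys.** A database $D$ is a finite set of facts. A set $\Sigma$ of *unary keys* designates at most one position of each relation as its key position. A database is *consistent* if no two distinct facts of a relation agree on its key position. A *block* of $D$ is a maximal set of facts of one relation that agree on the key position. In a relation without a key, each fact is its own block. A block is *open* if it has at least two facts, and $D_0$ denotes the union of the other blocks.

**Conjunctive Queries.** A conjunctive query (CQ) is *self-join-free* if its atoms have distinct relation names. An atom is *keyed* if its relation has a key and arity at least two. The *variable graph* of a CQ joins variables that share an atom. The *components* of a CQ are the maximal sets of atoms connected through shared variables.

We write $\mathsf{GHW}_k$ for the CQs that have generalized hypertreewidth at most $k$ when their answer variables are treated as constants. We use two properties of this class. It is preserved by substituting constants and by taking components, and its Boolean members can be evaluated in polynomial time [6].

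**Approximations.** An FPRAS for a quantity $q$ outputs $\hat q$ with $|\hat q-q|\le\epsilon q$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. For $q\in[0,1]$, it is *two-sided* if it guarantees $|\hat q-q|\le\epsilon\min(q,1-q)$. No FPRAS is known for $\sharp\mathsf{BIS}$, and its absence is a standard hypothesis. If RP = NP, then every function in $\sharp$P, including $\sharp\mathsf{BIS}$, has an FPRAS [9].

## 3 Two-Sided Operational CQA

**Sequences and Repairs.** An *operation* deletes one or two facts from a block that currently has at least two. A *complete repairing sequence* applies operations to $D$ until it is consistent, and its result is an *operational repair*, or simply a repair. The repairs are thus the sets consisting of $D_0$ and at most one fact from each open block.

**Frequencies.** Let $\mu^{\mathsf{ur}}$ be the uniform distribution on repairs. Let $\mu^{\mathsf{us}}$ be the distribution of the result of a uniformly random complete repairing sequence. For $\star\in\{\mathsf{ur},\mathsf{us}\}$, the *relative frequency* and the *failure frequency* of a tuple $\bar c$ are
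$$\mathsf{RF}^\star=\mu^\star\{\omega:\bar c\in Q(\omega)\},\qquad \mathsf{FF}^\star=1-\mathsf{RF}^\star .$$
In combined complexity the input is $(D,\Sigma,Q,\bar c)$. In data complexity, $\Sigma$ and $Q$ are fixed.

### 3.1 Problems of Interest

The *reduct* of $Q$ is obtained as follows. First replace the answer variables by constants. Then, while some keyed atom has a constant in its key position, replace its variables by constants throughout the query and delete that atom. Which atoms and variables survive depends neither on the constants nor on the order of the steps. The *key graph* has an arc $x\to y$ whenever a keyed atom of the reduct has key variable $x$ and contains the variable $y$.

**Definition 3.1 (Key-Linear Query).** A self-join-free CQ is *key-linear* with respect to $\Sigma$ if, for any two keyed atoms in the same component of its reduct, the key variable of one reaches that of the other in the key graph. Paths of length zero are allowed. ∎

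This can be tested in polynomial time. The paths
$$P_\ell=R_1(\underline{x_0},x_1),\ R_2(\underline{x_1},x_2),\ \dots,\ R_\ell(\underline{x_{\ell-1}},x_\ell)$$
are key-linear, as are cycles of key joins. Both remain so when atoms without keys are added. The queries $R(\underline x,y),S(\underline z,y)$ and $R(\underline x,y,z),S(\underline y,u),T(\underline z,v)$ are not key-linear.

We begin with the negative results, which are proved in Appendices A and B.

**Theorem 3.2.** *Unless RP = NP, for every $\ell\ge2$ there is $c>0$ such that no randomized polynomial-time algorithm approximates $\mathsf{FF}^{\mathsf{ur}}$ for $P_\ell$ within a factor $2^{c|D|}$. This holds even when block sizes are bounded by a suitable constant.*

**Theorem 3.3.** *Fix a set of unary keys and a self-join-free CQ that is not key-linear. If $\mathsf{FF}^{\mathsf{us}}$ has an FPRAS, even just on databases whose blocks have at most two facts, then $\sharp\mathsf{BIS}$ has an FPRAS.*

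Our main result is that, under uniform sequences, there is no further obstruction.

**Theorem 3.4.** *For every $k>0$, $\mathsf{FF}^{\mathsf{us}}$ has an FPRAS in combined complexity for unary keys and key-linear self-join-free CQs in $\mathsf{GHW}_k$.*

**Corollary 3.5.** *Assume that $\sharp\mathsf{BIS}$ has no FPRAS. Fix $k$, and let $\mathcal C$ be a class of pairs $(\Sigma,Q)$ with $\Sigma$ a set of unary keys and $Q$ a self-join-free CQ in $\mathsf{GHW}_k$. Then $\mathsf{RF}^{\mathsf{us}}$ has a two-sided FPRAS on $\mathcal C$ if and only if every query in $\mathcal C$ is key-linear.*

*Proof.* A two-sided FPRAS yields an FPRAS for $\mathsf{FF}^{\mathsf{us}}$, so necessity follows from Theorem 3.3.

For sufficiency, the main theorem of [5] gives an FPRAS for $r=\mathsf{RF}^{\mathsf{us}}$ on $\mathcal C$, and Theorem 3.4 gives one for $1-r$. Run both with error $\min(\epsilon/2,1/4)$. If the first estimate is at most $1/2$, output it; in this case $r\le2(1-r)$. Otherwise output one minus the second estimate; in this case $1-r\le2r$. ∎

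### 3.2 Plan of Attack

For $0\le\eta<1$, give each fact $\varphi$ of an open block $B$ the weight
$$w(\varphi)=\frac{2(1-\eta)}{|B|}.$$
Let $\pi_\eta(\omega)$ be proportional to $\prod_{\varphi\in\omega\setminus D_0}w(\varphi)$. Under $\pi_\eta$ the blocks are independent, and under $\pi_0$ each open block is emptied with probability $1/3$, whatever its size.

Section 4 shows how to sample from $\pi_\eta$ conditioned on the failure of a connected key-linear query, in time polynomial in $1/\eta$. Section 5 shows that $\mu^{\mathsf{us}}$ is within a constant factor of $\pi_\eta$ for $\eta=1/(2|D|)$, and deduces Theorem 3.4.

## 4 A Markov Chain on Cores

In this section $Q$ is a Boolean self-join-free CQ whose keyed atoms have variables in their key positions. For keyed atoms $F,G$, write $F\Rightarrow G$ if the key variable of $G$ occurs in $F$. A *key ordering* lists the keyed atoms as $F_1,\dots,F_\ell$ so that each $F_i$ reaches all earlier atoms by $\Rightarrow$-paths inside $\{F_1,\dots,F_i\}$.

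Call a repair *good* if it does not entail $Q$. Goodness is preserved by emptying an open block. Assume that $D_0$ is good, and let $\nu$ be $\pi_\eta$ conditioned on goodness.

**Theorem 4.1.** *Fix $k$. Given $Q\in\mathsf{GHW}_k$ as above with a key ordering, a database $D$ with $D_0$ good, and rationals $\eta,\tau\in(0,1)$, one can sample from $\nu$ within total variation distance $\tau$ in time polynomial in the input size, $1/\eta$ and $\log(1/\tau)$.*

Relations not mentioned in $Q$ can be sampled independently, so we ignore them. Let $n$ be the number of open blocks. We may assume $n\ge1$.

### 4.1 Witnesses and Cores

Facts and blocks over the relation of $F_i$ have *level* $i$. We write $\omega+\varphi$ for the repair obtained by adding $\varphi$ when its block is empty in $\omega$, and $\omega-\varphi$ for its removal.

**Definition 4.2 (Core).** A *witness* for a fact $\varphi\in D$ of level $i$ is a homomorphic image of $\{F_1,\dots,F_i\}$ in $D$ that contains $\varphi$. The fact $\varphi$ is *supported* in a repair $\omega$ if it has a witness contained in $\omega\cup\{\varphi\}$. The *core* $c(\omega)$ is the set of facts of $\omega\setminus D_0$ that are supported in $\omega$. ∎

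Witnesses have two properties.

* **(W1)** Every initial segment of a witness is a witness for its last fact. Hence every witness contained in $\omega$ is contained in $D_0\cup c(\omega)$.
* **(W2)** A fact $\varphi$ has at most one witness contained in $\omega\cup\{\varphi\}$.

For (W2), note that if $F\Rightarrow G$, then the image of $F$ determines the block of the image of $G$, and $\omega$ has at most one fact in that block. Following these arcs also computes cores in polynomial time.

By (W1), the core of $\omega$ determines which facts are supported in $\omega$. It also determines whether $\omega$ is good, since a homomorphism from $Q$ maps the keyed atoms onto a witness and the other atoms into $D_0$.

Given a core $A$, call an open block *free* if it is disjoint from $A$.

**Lemma 4.3.** *Let $A$ be the core of a good repair. Under $\nu$ conditioned on $c(\omega)=A$, the free blocks are independent. Each is empty with weight $1$, or holds a fact $\varphi$ unsupported in $D_0\cup A$ with weight $w(\varphi)$.*

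*Proof.* Every repair with core $A$ is good and has this form. Conversely, let $\omega\supseteq D_0\cup A$ have this form. By (W1), $A\subseteq c(\omega)$. A fact of least level in $c(\omega)\setminus A$ would be supported in $D_0\cup A$, so there is none. ∎

### 4.2 The Chain and Its Spectral Gap

One step of the chain, from a core $A$, is as follows.

1. Draw $\omega$ from $\nu$ conditioned on $c(\omega)=A$, using Lemma 4.3.
2. Choose an open block uniformly. If $\omega$ has a fact in it, remove that fact with probability $1/4$. Otherwise select at most one of its facts, each $\varphi$ with probability $w(\varphi)/4$, and add it if the result is good.
3. Move to the core of the resulting repair.

Expectations below are with respect to $\nu$. Let $f$ be a real function on good repairs that depends only on the core. Put $g_\varphi(\omega)=f(\omega+\varphi)-f(\omega)$ if the block of $\varphi$ is empty in $\omega$ and $\omega+\varphi$ is good. Otherwise put $g_\varphi(\omega)=0$. With $u$ ranging over the open blocks, define
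$$b_u=\sum_{\varphi\in u}w(\varphi)g_\varphi,\qquad b=\sum_u b_u,\qquad d(\omega)=\sum_{\varphi\in\omega\setminus D_0}\big(f(\omega)-f(\omega-\varphi)\big),$$
$$Lf=\mathbb E[\,b-d\mid c\,],\qquad \mathcal E(f)=\mathbb E\sum_{\varphi\in D\setminus D_0} w(\varphi)g_\varphi^2 .$$
The transition operator of the chain is $I+L/(4n)$. Since $\nu(\omega+\varphi)=w(\varphi)\nu(\omega)$ whenever $\omega+\varphi$ is good, $L$ is self-adjoint on functions of the core, and $-\mathbb E[fLf]=\mathcal E(f)$.

We will use twice that
$$g_\varphi(\omega)\neq0\ \text{ implies that }\varphi\text{ is supported in }\omega. \tag{1}$$
Indeed, by (W1) an unsupported fact lies in no witness contained in $\omega+\varphi$, so adding it does not change the core.

**Lemma 4.4.** $\displaystyle \mathbb E(Lf)^2\ \ge\ \mathcal E(f)+\sum_u\mathbb E\,b_u^2-\mathbb E\operatorname{Var}(b\mid c)$.

*Proof.* Let $\Pi(\omega)$ be the set of ordered pairs $(\varphi,\psi)$ from two distinct empty blocks such that $\omega+\varphi+\psi$ is good. Write
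$$\langle X\rangle=\mathbb E\sum_{(\varphi,\psi)\in\Pi(\omega)}w(\varphi)w(\psi)\,X,\qquad h=f(\omega+\varphi+\psi)-f(\omega+\varphi)-f(\omega+\psi)+f(\omega).$$
Expand $d^2$ and $bd$, and index each term by the repair that remains after the facts summed over in $d$ are removed. This gives
$$\mathbb E\,d^2=\mathcal E(f)+\langle(g_\varphi+h)(g_\psi+h)\rangle,\qquad \mathbb E\,bd=\langle(g_\varphi+h)g_\psi\rangle=\langle(g_\psi+h)g_\varphi\rangle .$$
Hence we have the Bochner identity
$$\mathbb E(b-d)^2=\mathcal E(f)+\langle h^2\rangle+\mathbb E\,b^2-\langle g_\varphi g_\psi\rangle. \tag{2}$$

Suppose that $\varphi,\psi$ lie in distinct blocks and $g_\varphi(\omega)g_\psi(\omega)\ne0$. We claim that $(\varphi,\psi)\in\Pi(\omega)$. Otherwise, since $\omega+\varphi$ and $\omega+\psi$ are good, some witness in $\omega+\varphi+\psi$ contains both facts. Say $\varphi$ has the smaller level. Then $\psi$ has a witness containing $\varphi$ by (W1), and a witness avoiding $\varphi$ by (1). Both lie in $\omega+\varphi+\psi$, contradicting (W2).

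It follows that $\langle g_\varphi g_\psi\rangle=\mathbb E\,b^2-\sum_u\mathbb E\,b_u^2$, so (2) gives
$$\mathbb E(b-d)^2\ge\mathcal E(f)+\sum_u\mathbb E\,b_u^2 .$$
Finally, $d$ depends only on the core, by (W1). Therefore $\mathbb E(b-d)^2=\mathbb E(Lf)^2+\mathbb E\operatorname{Var}(b\mid c)$. ∎

The conditional variance is the price of forgetting the facts outside the core. The next lemma, proved in Section 4.3, bounds it.

**Lemma 4.5.** $\displaystyle \mathbb E\operatorname{Var}(b\mid c)\ \le\ \sum_u\mathbb E\,b_u^2+(1-\eta)\,\mathcal E(f)$.

*Proof of Theorem 4.1.* The two lemmas give $\mathbb E(Lf)^2\ge\eta\,\mathcal E(f)$. So every eigenvalue $\gamma\ge0$ of $-L$ satisfies $\gamma^2\ge\eta\gamma$. Also, $\mathcal E(f)=0$ only for constant $f$, since every good repair can be reduced to $D_0$ one fact at a time. The chain therefore has spectral gap at least $\eta/(4n)$. It stays put with probability at least $1/2$, so its eigenvalues are nonnegative.

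Start from the empty core, whose stationary probability is at least $\nu(D_0)\ge3^{-n}$. After $t$ steps the distance to stationarity is at most $3^{n/2}e^{-\eta t/(4n)}$. Take $t=O\big(\eta^{-1}n(n+\log(1/\tau))\big)$, and finish by drawing a repair as in step 1. Each step computes a core and evaluates $Q$, which takes polynomial time. ∎

### 4.3 The Variance Bound

We need an elementary inequality, which is proved in Appendix C.

**Lemma 4.6.** *Let $0\le T<2$, and let $t_1,\dots,t_r>0$ have sum at most $T$. For all reals $m,s_1,\dots,s_r$,*
$$\sum_j s_j^2-\Big(m+\sum_j s_j\Big)^2\ \le\ \frac{1+T}{2-T}\,m^2+\frac12\sum_j\frac{1+T-t_j}{t_j}\,s_j^2 .$$

*Proof of Lemma 4.5.* Fix a core $A$ and condition on $c(\omega)=A$ throughout. Only free blocks contribute to $b$. For a free block $u$, let $T_u$ and $W_u$ be the total weights of its unsupported and supported facts, respectively. They depend only on $A$, and $T_u+W_u=2(1-\eta)$. Put $m_u=\mathbb E\,b_u$.

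*Step 1: owners.* Say that a free block $u$ *owns* an unsupported fact $\chi\in D$ if $u$ is empty in $\omega$ and $\chi$ is supported in $\omega+\varphi$ for some $\varphi\in u$. The witness must then contain $\varphi$, at a smaller level than $\chi$.

A fact has at most one owner. Two owners, acting through $\varphi$ and $\psi$, would give $\chi$ two witnesses in $(\omega+\varphi+\psi)\cup\{\chi\}$, contradicting (W2).

Suppose that $u$ is empty, and let $O_u$ be the set of facts of $\omega\setminus D_0$ that it owns. By (W1), for $\varphi\in u$, every witness contained in $\omega+\varphi$ lies in $D_0\cup A\cup O_u\cup\{\varphi\}$. This has two consequences.

* The set $O_u$ determines $c(\omega+\varphi)$ for all $\varphi\in u$, and hence determines $b_u$.
* The members of $O_u$ of level below $i$ determine which facts of level $i$ are owned by $u$.

*Step 2: martingales.* Reveal the outcomes of the free blocks in order of nondecreasing level. They are independent by Lemma 4.3. Once $u$ is revealed to be empty, $O_u$ grows by a fixed rule: the next outcome joins it exactly when it lies in a set determined by the part of $O_u$ built so far.

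Consequently, the conditional expectation of $b_u$ equals $m_u$ until $u$ is revealed. Afterwards it is zero if $u$ is not empty, and otherwise it depends only on the part of $O_u$ built so far.

Fix a free block $x$ and the outcomes revealed before it. Let $M_u$ be the conditional expectation of $b_u$ after revealing $x$, viewed as a function of the outcome of $x$. Write $\bot$ for the empty outcome, and set
$$Y_x=M_x,\qquad Y_u=M_u-M_u(\bot)\quad(u\ne x).$$
Then $Y_x$ vanishes except at $\bot$, and its mean is $m_x$. For $u\ne x$, $Y_u$ vanishes except on the facts of $x$ owned by $u$. So these functions have pairwise disjoint supports.

For $u\neq x$, let $s_u$ and $v_{u,x}$ be the mean and the variance of $Y_u$. Let $t_u$ be the weight of the facts of $x$ owned by $u$, so that $\sum_u t_u\le T_x$. If $t_u=0$ then $s_u=0$. Otherwise the support of $Y_u$ has probability at most $t_u/(1+T_x)$, and Cauchy–Schwarz gives
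$$v_{u,x}\ \ge\ \frac{1+T_x-t_u}{t_u}\,s_u^2 .$$
By disjointness, the covariance of two distinct functions $Y$ is minus the product of their means. Together with Lemma 4.6, this yields
$$\operatorname{Var}\Big(\sum_uM_u\Big)-\sum_u\operatorname{Var}M_u-m_x^2=\sum_{u\ne x}s_u^2-\Big(m_x+\sum_{u\ne x}s_u\Big)^2\le\frac{1+T_x}{2-T_x}\,m_x^2+\frac12\sum_{u\ne x}v_{u,x}.$$

*Step 3: summation.* Average over the earlier outcomes and sum over $x$. Martingale increments are orthogonal, so
$$\operatorname{Var}b-\sum_u\mathbb E\,b_u^2\ \le\ \sum_u\Big(\frac{1+T_u}{2-T_u}\,m_u^2+\frac12\sum_{x\ne u}\mathbb E\,v_{u,x}\Big). \tag{3}$$
Just after $u$ is revealed, the conditional expectation of $b_u$ is $(1+T_u)m_u$ with probability $1/(1+T_u)$, and zero otherwise. Thus
$$\mathbb E\,b_u^2=(1+T_u)m_u^2+\sum_{x\ne u}\mathbb E\,v_{u,x},$$
and the right side of (3) is at most $\sum_u\mathbb E\,b_u^2/(2-T_u)$.

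By (1) and Cauchy–Schwarz, $b_u^2\le W_u\sum_{\varphi\in u}w(\varphi)g_\varphi^2$. Moreover, $W_u=2(1-\eta)-T_u\le(1-\eta)(2-T_u)$. So the right side of (3) is at most $(1-\eta)\,\mathbb E\sum_\varphi w(\varphi)g_\varphi^2$. Averaging over $A$ proves the lemma. ∎

## 5 Combined Approximations

### 5.1 Uniform Sequences Are Almost Independent

Under $\mu^{\mathsf{us}}$ the blocks are correlated, because longer sequences can be interleaved in more ways. The total effect of this correlation is bounded.

**Lemma 5.1.** *Every repair $\omega$ satisfies $e^{-2}\le\mu^{\mathsf{us}}(\omega)/\pi_0(\omega)\le e^2$, and $\mu^{\mathsf{us}}(\omega)$ can be computed in polynomial time. If all blocks have at most two facts, then $\mu^{\mathsf{us}}=\pi_0=\mu^{\mathsf{ur}}$.*

*Proof.* For an open block $B$, give each complete sequence on $B$ of length $j$ the weight $t^j/j!$. Let $E_B(t)$ be the total weight of the sequences that empty $B$, and $K_B(t)$ that of the sequences that keep a fact. By symmetry, each fact is kept with weight $K_B/|B|$.

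A complete sequence on $D$ is an interleaving of complete sequences on the open blocks. Since $\int_0^\infty e^{-t}t^N\,dt=N!$, the number of complete sequences with result $\omega$ is
$$S(\omega)=3^n\pi_0(\omega)\int_0^\infty e^{-t}\prod_BE_B(t)\prod_{B\cap\omega\ne\emptyset}\frac{K_B(t)}{2E_B(t)}\,dt, \tag{4}$$
where $B$ ranges over the $n$ open blocks. The integrand is $e^{-t}$ times a polynomial. The polynomials $E_B$ and $K_B$ are computed by dynamic programming on the number of remaining facts. This gives $S(\omega)$, and likewise the total $\int_0^\infty e^{-t}\prod_B(E_B+K_B)\,dt$.

The last operation on $B$ is applied when two or three facts remain. With two facts left, one operation empties the block and two operations keep a fact. Hence $K_B=2E_B+X_B$, where $X_B$ is the weight of the sequences that end by deleting two of three remaining facts. If $|B|=2$ then $X_B=0$, which proves the last assertion.

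In a sequence counted by $X_B$, insert the deletion of the third fact just before the last operation. This maps such sequences of length $j$ injectively to emptying sequences of length $j+1\le|B|$. Therefore
$$1\le\frac{K_B(t)}{2E_B(t)}\le1+\frac{|B|}{2t}\qquad(t>0).$$

Let $\mathcal B$ be the set of blocks with at least three facts. Emptying such a block takes at least $\max(2,|B|/2)$ operations. So each monomial $t^N$ of $\prod_BE_B$ has $N\ge2|\mathcal B|$ and $2N\ge\sum_{B\in\mathcal B}|B|$. For $j\le|\mathcal B|$ we then have $(N-j)!\le N!\,(2/N)^j$, and hence
$$\int_0^\infty e^{-t}t^N\prod_{B\in\mathcal B}\Big(1+\frac{|B|}{2t}\Big)dt\ \le\ N!\prod_{B\in\mathcal B}\Big(1+\frac{|B|}N\Big)\ \le\ e^2N! .$$
Thus the integral in (4) lies in $[J,e^2J]$, where $J=\int_0^\infty e^{-t}\prod_BE_B\,dt$ does not depend on $\omega$. Normalizing proves the lemma. ∎

### 5.2 The Approximation Scheme

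**Lemma 5.2.** *Each component of the reduct of a key-linear query has a key ordering, which can be found in polynomial time.*

*Proof.* By key-linearity, of any two keyed atoms of the component, one reaches the other under $\Rightarrow$. So every nonempty set of these atoms has a member that is reachable from all its members.

Let $F_1$ be reachable from all the atoms. We maintain the invariant that every unlisted atom reaches the last listed atom $F_i$. Choose an unlisted atom $G$ reachable from all unlisted atoms, and take a path from $G$ to $F_i$. Let $F_{i+1}$ be the last unlisted atom on this path. It reaches $F_i$, and hence all listed atoms, through listed atoms. Every unlisted atom reaches it through $G$, so the invariant is kept. ∎

*Proof of Theorem 3.4.* Substitute $\bar c$ into $Q$. We may assume $D\neq\emptyset$. Set $\eta=1/(2|D|)$. Since $(1-\eta)^{|D|}\ge1/2$, Lemma 5.1 shows that the ratio
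$$\rho(\omega)=\mu^{\mathsf{us}}(\omega)/\pi_\eta(\omega)$$
is computable in polynomial time and lies in $[e^{-2}/2,\,2e^2]$.

*Constant keys.* While some keyed atom has a constant key, inspect the corresponding block of $D$.

* If the block is open, then $\mathsf{FF}^{\mathsf{us}}\ge e^{-2}/3$. Averaging $\rho(\omega)\mathbf 1[\omega\not\models Q]$ over samples from $\pi_\eta$ is then an FPRAS.
* If the block is absent, or its only fact does not match the atom, then $\mathsf{FF}^{\mathsf{us}}=1$.
* Otherwise substitute the values of its only fact into $Q$ and delete the atom.

We are left with the reduct. Let $Q_1,\dots,Q_r$ be those of its components that $D_0$ does not entail. The others hold in every repair, so $\mathsf{FF}^{\mathsf{us}}=0$ if $r=0$. Let $p_i=\pi_\eta(\omega\not\models Q_i)$, and let $\nu_i$ be $\pi_\eta$ conditioned on this event. By Lemma 5.2 and Theorem 4.1, we can sample from $\nu_i$, both for $D$ and for any database obtained from $D$ by deleting open blocks.

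*Estimating $p_i$.* We use the usual self-reduction [12]. Delete the $n$ open blocks one at a time, and let $Z_j$ be the total weight of the repairs that falsify $Q_i$ after $j$ deletions. Then $Z_n=1$ and $p_i=Z_0/(3-2\eta)^n$.

The ratio $Z_j/Z_{j-1}$ is the probability that the $j$th block is empty, under the conditional distribution after $j-1$ deletions. It is at least $1/3$, because emptying a block preserves failure and a block has weight at most $2$. Polynomially many samples therefore estimate each ratio within relative error $O(\epsilon/n)$.

*Combining the components.* Let $N(\omega)$ be the number of queries $Q_i$ that $\omega$ falsifies. As in [13],
$$\mathsf{FF}^{\mathsf{us}}=\sum_{i=1}^r p_i\cdot\mathbb E_{\omega\sim\nu_i}\Big[\frac{\rho(\omega)}{N(\omega)}\Big].$$
The bracketed variable lies in $[e^{-2}/(2r),\,2e^2]$, so polynomially many samples estimate its mean within relative error $O(\epsilon)$. Finally, choose $\tau$ in Theorem 4.1 so that the variation distances of all samples add up to at most $\delta/2$. ∎

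## 6 Future Work

Our dichotomy is restricted to unary keys. The mixing proof uses the keys only through (W2), so it also covers some queries with composite keys. We do not have a classification for all primary keys, where atoms that determine one another need not admit an ordering satisfying (W2). It would also be interesting to know how small the probability of emptying a block can be before the paths $P_\ell$ become hard.

## A Proof of Theorem 3.2

For a 3-regular loopless multigraph $H=(V,E)$ on $n$ vertices, put
$$Z(H)=\sum_{S\subseteq V}\lambda^{|S|}\prod_{e\in E}\big(1-p\,|e\cap S|\big)^d .$$

**Lemma A.1.** *For every $p\in(0,1/3]$ there is an even $d>0$ with the following property. For every fixed $\lambda$ with $1\le\lambda(1-2p)^{3d/2}\le5$, no randomized polynomial-time algorithm approximates $Z(H)$ within a factor $2^n$, unless RP = NP.*

*Proof.* Maximum cut is APX-hard on graphs of maximum degree three [1]. So for some $\alpha>0$ it is NP-hard to estimate the maximum cut size $\mathrm{mc}(H)$ within $\alpha n$. We may assume 3-regularity: take two copies of the graph and join each vertex to its copy by the missing number of edges. This doubles the maximum cut and adds the number of new edges.

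Let $\gamma=(1-p)/\sqrt{1-2p}>1$. The factor $1-p|e\cap S|$ equals $(1-2p)^{|e\cap S|/2}$, multiplied by $\gamma$ if $e$ is cut. Hence
$$Z(H)=\sum_S\big(\lambda(1-2p)^{3d/2}\big)^{|S|}\gamma^{d\cdot\mathrm{cut}(S)}\ \in\ \big[\gamma^{d\cdot\mathrm{mc}(H)},\ 6^n\gamma^{d\cdot\mathrm{mc}(H)}\big].$$
If $\gamma^{\alpha d}\ge12$, then a $2^n$-approximation determines $\mathrm{mc}(H)$ within $\alpha n$. This gives NP ⊆ BPP, and so RP = NP. ∎

To prove Theorem 3.2, take $p=1/3$, the corresponding $d$, and $\lambda=3^{3d/2}$. Replace each edge of $H$ by $d$ copies. For each copy $e$, with endpoints $u$ and $v$, create the facts
$$R_i(e,e)\ \ (i\le\ell-2),\qquad R_{\ell-1}(e,u),\qquad R_{\ell-1}(e,v).$$
For each vertex $u$, create $R_\ell(u,1),\dots,R_\ell(u,\lambda)$.

In a uniform repair, let $S$ be the set of vertices whose $R_\ell$-block is not empty. Each vertex lies in $S$ independently with probability $\lambda/(1+\lambda)$. The query fails exactly when no $R_{\ell-1}$-block keeps a fact pointing into $S$. So $\mathsf{FF}^{\mathsf{ur}}=(1+\lambda)^{-n}Z(H)$. Since $|D|=O(n)$, the theorem follows. ∎

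**Remark A.2.** Computing $\mathsf{FF}^{\mathsf{us}}$ exactly for $P_2$ is $\sharp$P-hard. Use the same database with $\lambda=2$ and arbitrary $d$. By Lemma 5.1, $\mathsf{FF}^{\mathsf{us}}$ is a known multiple of $\sum_S2^{|S|}(3^{j_0}2^{j_1})^d$, where $j_i$ counts the edges with $i$ endpoints in $S$. The pair $(j_0,j_1)$ determines $|S|$, so interpolation in $d$ counts the sets $S$ with each pair. This counts the independent sets of a 3-regular graph, which is $\sharp$P-hard [10].

## B Proof of Theorem 3.3

Let $F,G$ be keyed atoms in one component of the reduct, with key variables $x,y$ neither of which reaches the other. Let $U$ be the set of variables of that component. Let $K_x,K_y\subseteq U$ be the sets reachable from $x$ and $y$ in the key graph, and put $K=K_x\cap K_y$.

No arc leaves $K_x$, $K_y$ or $K$. Hence $K_x\setminus K$ and $K_y\setminus K$ are connected in the variable graph, and they contain $x$ and $y$, respectively. The set $K_y$ is also connected.

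Each database below starts as a union of images $\theta(Q)$, where the valuations $\theta$ send all variables outside $U$ to $0$. We take $\bar c=(0,\dots,0)$ and regard $Q$ as Boolean.

We then *double* some singleton blocks. This means adding a fact with the same key value and fresh, distinct constants in the other positions. If all non-key terms of the atom are variables that occur only once in $Q$, the new fact is interchangeable with the old one. Otherwise no homomorphism from $Q$ uses it. All blocks will have at most two facts, so by Lemma 5.1 they are independent. Thus doubling in effect makes the old fact *present* with probability $2/3$ or $1/3$, depending only on the atom.

### B.1 Case 1: $x$ and $y$ Are Connected in $U\setminus K$

Let $\Gamma$ be a bipartite graph with sides $V_1,V_2$ and no isolated vertices. For each edge $e=(u,v)$, let $\theta_e$ send
$$K\mapsto0,\qquad K_x\setminus K\mapsto u,\qquad K_y\setminus K\mapsto v,\qquad U\setminus(K_x\cup K_y)\mapsto e .$$
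The database $\bigcup_e\theta_e(Q)$ is consistent, because no arc leaves $K$, $K_x$ or $K_y$. It has one $F$-fact for each $u\in V_1$ and one $G$-fact for each $v\in V_2$.

By connectivity, a homomorphism into this database sends all of $K_x\setminus K$ to one vertex $u$, and all of $K_y\setminus K$ to one vertex $v$. Take a shortest path between these two sets in $U\setminus K$. If it has inner variables, they all receive the same edge, which is incident to both $u$ and $v$. If it has none, then $u$ and $v$ occur in one fact. Either way, $(u,v)$ is an edge.

Now double all $F$-blocks and $G$-blocks. The query fails exactly when the vertices whose facts are present form an independent set. So $\mathsf{FF}^{\mathsf{us}}$ is a known multiple of
$$\sum_{I\text{ independent in }\Gamma}(a_1-1)^{|I\cap V_1|}(a_2-1)^{|I\cap V_2|}, \tag{5}$$
where $a_1,a_2\in\{3/2,3\}$ depend only on $Q$.

Given an instance $\Gamma_0$ of $\sharp\mathsf{BIS}$ with $n$ vertices, build $\Gamma$ as follows. Replace each vertex on side $i$ by $s_i$ twins, and add $s_{3-i}$ new vertices on the other side adjacent exactly to those twins. Then (5) becomes a sum over the independent sets $I$ of $\Gamma_0$. In it, a vertex on side $i$ contributes the factor $a_i^{s_i}-1$ if it lies in $I$, and $a_{3-i}^{s_{3-i}}$ otherwise.

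For $N\ge2$, Dirichlet's approximation theorem gives positive integers $q_1,q_2=O(N^2)$ with $|q_1\log_{a_2}a_1-q_2|\le N^{-2}$. They can be found by exhaustive search. With $s_i=Nq_i$, all four factors equal $(1\pm O(1/N))\,a_1^{s_1}$. For $N$ a large multiple of $n/\epsilon$, an FPRAS for (5) therefore gives one for $\sharp\mathsf{BIS}$.

### B.2 Case 2: $x$ and $y$ Are Not Connected in $U\setminus K$

Here $K\ne\emptyset$, since $U$ is connected. Let $C_x$ and $C_y$ be the connected components of $U\setminus K$ that contain $x$ and $y$. Call a keyed atom a *selector* if its key variable lies in $C_x$ and it contains a variable of $K$. Since $x$ reaches $K$, the number $r$ of selectors is positive.

Put $p=3^{-r}$, take $d$ from Lemma A.1, and replace each edge of a 3-regular multigraph $H$ by $d$ copies. For each copy $e$, each endpoint $u$ of $e$, and each $i\in\{1,\dots,s\}$, let $\theta_{e,u,i}$ send
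$$C_x\mapsto e,\qquad C_y\mapsto(u,i),\qquad U\setminus(C_x\cup C_y)\mapsto u .$$
In the union of the images, each selector has one block for each $e$, with one fact for each endpoint. All other blocks are singletons. Indeed, no arc leaves $K$, and no atom meets two components of $U\setminus K$.

A homomorphism sends all of $C_x$ to one copy $e$. The set $K_y$ is connected, and $K\subseteq K_y\subseteq K\cup C_y$. So the homomorphism sends all of $K$ to one vertex $u$, and sends $y$ to some $(u,i)$. Because a selector exists, $u$ is an endpoint of $e$. Thus the homomorphism agrees with $\theta_{e,u,i}$ on $G$ and on all selectors.

Double all $G$-blocks, and call $u$ *active* if at least one of its $s$ original $G$-facts is present. Vertices are active independently, with odds $\lambda=a^s-1$ for some $a\in\{3/2,3\}$. The query holds exactly when, for some $e$, all selectors keep the fact of the same active endpoint. For a given endpoint this has probability $p$, and the two endpoints exclude each other. Hence
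$$\mathsf{FF}^{\mathsf{us}}=(1+\lambda)^{-n}Z(H).$$

Let $\Lambda=(1-2p)^{-3d/2}\ge1$, and choose the least $s$ with $\lambda\ge\Lambda$. Then $\lambda\le3\Lambda+2\le5\Lambda$. By Lemma A.1, an FPRAS for $\mathsf{FF}^{\mathsf{us}}$ implies RP = NP, and hence gives an FPRAS for $\sharp\mathsf{BIS}$. ∎

## C Proof of Lemma 4.6

Put $W=2-T$, $\kappa=(3-W)/W$ and $c_j=(1+T-t_j)/(2t_j)$. The right side of the inequality is $\kappa m^2+\sum_jc_js_j^2$. If every $c_j\ge1$ there is nothing to prove, so assume $c_1<1$. Let
$$a=3t_1-1-T>0,\qquad z=T-t_1\ \ge\ \sum_{j\ne1}t_j .$$
Direct calculation gives
$$\frac1{c_1}-1=\frac a{1+z},\qquad 1+T-3z=a+W,\qquad a+2W=3(1-z).$$
For $j\ne1$ it follows that $c_j-1=(1+T-3t_j)/(2t_j)\ge a/(2t_j)$.

Let $R=m+\sum_{j\ne1}s_j$. Then
$$s_1^2-(s_1+R)^2=-2s_1R-R^2\le c_1s_1^2+\frac a{1+z}R^2,$$
and by Cauchy–Schwarz,
$$R^2\le\Big(\frac1\kappa+\frac{2z}a\Big)\Big(\kappa m^2+\sum_{j\ne1}(c_j-1)s_j^2\Big).$$
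So it suffices to show $a/\kappa+2z\le1+z$, that is,
$$\frac{aW}{3-W}\le\frac{a+2W}3 .$$
Since $a+2W\le3$, both $a$ and $W$ are at most $3-W$. The left side is therefore at most $\min(a,W)$, which is at most the right side. ∎

## References

[1] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[2] A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232, 2006.

[3] M. Calautti, L. Libkin, A. Pieris. An operational approach to consistent query answering. PODS 2018.

[4] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Uniform operational consistent query answering. PODS 2022.

[5] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Combined approximations for uniform operational consistent query answering. arXiv:2312.08038, 2023.

[6] H. Chen, V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. CP 2005.

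[7] X. Chen, Z. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.

[8] N. Dalvi, D. Suciu. Management of probabilistic data: foundations and challenges. PODS 2007.

[9] M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica* 38, 2004.

[10] C. Greenhill. The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Comput. Complexity* 9, 2000.

[11] M. Hannula. Getting to the root: a combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

[12] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

[13] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

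[14] P. Koutris, D. Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. ICDT 2014.

[15] D. Maslowski, J. Wijsen. A dichotomy in the complexity of counting database repairs. *J. Comput. Syst. Sci.* 79, 2013.

[16] C. Ré, D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB J.* 18, 2009.

[17] T. van Bremen, K. S. Meel. Probabilistic query evaluation: the combined FPRAS landscape. PODS 2023.
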